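# Mean Testing and Functional Estimation Without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the mean $\mu$ of a $d$-dimensional distribution whose projections have a bounded moment of order $p\in(1,2)$ and may have infinite variance. We show that testing $\mu=0$ against $\|\mu\|\ge\rho$ with error probability $\delta$ takes
$$\Theta\Big(\big(\sqrt{d\log(1/\delta)}+\log(1/\delta)\big)\,\rho^{-p/(p-1)}\Big)$$
samples, and we attain this bound in polynomial time. Earlier results give bounds that are polynomially larger in $d$ for every $p<2$, and at least linear in $d$ for $p\le4/3$. We also determine the minimax rates for estimating $\|\mu\|^2$ and Hölder-smooth functionals of $\mu$, including their dependence on $\delta$. All upper bounds follow from one split-sample estimator, which downweights a tuple of observations according to the product of their norms.

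## 1 INTRODUCTION

Heavy-tailed data are common in machine learning, for instance as bandit rewards (Bubeck et al., 2013) and stochastic gradients (Şimşekli et al., 2019). Their effect on mean estimation is well understood. A finite covariance is enough for Gaussian accuracy (Lugosi and Mendelson, 2019). If projections only have a bounded moment of order $p\in(1,2)$, Cherapanamjeri et al. (2022) showed that the optimal error from $n\gtrsim d+L$ samples, at failure probability $\delta$, is of order $((d+L)/n)^\beta$. Here and throughout,
$$\beta=1-1/p,\qquad L=\log(1/\delta).$$

Many tasks require a single decision or number rather than the whole vector. Examples are detecting a signal, comparing two populations and estimating a signal strength. For Gaussian data these tasks are much cheaper than estimation. Testing needs only about $\sqrt d$ samples, and smooth functionals can be estimated at the one-dimensional rate in fairly high dimension.

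Without a variance, two approaches to testing are available. One is to estimate $\mu$, which costs order $(d+L)\rho^{-1/\beta}$ samples. The other applies the robust U-statistic of Joly and Lugosi (2016, Theorem 3) to the kernel $\langle x,y\rangle$. Their deviation bound under the null is $\sqrt d\,(L/n)^{2\beta}$, which falls below $\rho^2$ only when $n\gtrsim d^{1/(4\beta)}L\rho^{-1/\beta}$. The exponent $1/(4\beta)$ exceeds $1/2$ for all $p<2$ and is at least $1$ for $p\le4/3$. To our knowledge, the optimal sample complexity was not known for any $p<2$. We determine it, together with the rates for quadratic and smooth functionals.

### 1.1 Contributions

**General estimator.** We estimate any multilinear form of the mean under a $p$-th moment condition (Theorem 2.2 and Corollary 2.3). The guarantee holds in Hilbert spaces, with $d$ an effective dimension.

**Optimal mean testing.** The sample complexity is of order $(\sqrt{dL}+L)\rho^{-1/\beta}$ (Theorem 3.1). Thus the quadratic saving in $d$ over estimation holds for every $p\in(1,2)$.

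**Optimal functional estimation.** We give matching upper and lower bounds for $\|\mu\|^2$ and for functionals of any smoothness $s>1$ (Theorems 3.2 and 3.3).

**An obstruction specific to infinite variance.** No estimator of $\mu$ is optimal both in norm and in each fixed direction (Proposition 3.4). Standard split-sample arguments rely on having both properties.

### 1.2 Related Work

**Mean Testing.** The Gaussian theory is classical (Baraud, 2002; Ingster and Suslina, 2003). Blanchard and Fermanian (2021) treat Gaussian or bounded data with unknown covariance. Li et al. (2023) study heavy-tailed change point testing, mainly with independent coordinates and at least two moments.

**Functional Estimation.** Nemirovski (2000) and Koltchinskii and Zhilova (2021) obtained the Gaussian rates for smooth functionals, and our lower bound follows their coding argument. Koltchinskii and Li (2023) estimate the terms of a Taylor expansion on independent subsamples, as we do. Statistics that pair disjoint subsamples also underlie the cross tests of Kim and Ramdas (2024) and Shekhar et al. (2022). Robins et al. (2008) truncate higher-order kernels along a hyperbola of basis indices. Our weighting applies a similar principle to the sizes of observations.

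**Technical Tools.** We use the change of density of Maurey (1974) and the relation between symmetric statistics and Gaussian chaos (Dynkin and Mandelbaum, 1983). Locating roots through second moments of a random polynomial is an idea from random matrix theory (Bordenave et al., 2022; Mohanty and Rajaraman, 2025). Our efficient procedure adapts the filter of Acharya et al. (2022) and uses Grothendieck's factorization as in Le et al. (2017).

## 2 GENERAL ESTIMATOR FOR MULTILINEAR FUNCTIONALS

We first construct an estimator whose error scales with the uncentered moments of the data. We then sharpen it by centering at a pilot estimate.

**Problem Setting.** Fix $p\in(1,2)$, $d\ge1$ and a real separable Hilbert space $\mathcal H$. Let $\mathcal P$ consist of the laws on $\mathcal H$, with mean $\mu$, such that
$$\sup_{\|v\|\le1}\mathbb E|\langle v,X-\mu\rangle|^p\le1,\qquad \mathbb E\|X-\mu\|^p\le2d^{p/2}.$$
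For $\mathcal H=\mathbb R^d$, the first condition implies the second by (F1) in Appendix A. Upper bounds below hold for every $\mathcal H$, and lower bounds are for $\mathbb R^d$.

We observe $n$ i.i.d. samples and assume $\delta\le e^{-3}$. For an $m$-linear form $T$, let $\|T\|$ be the supremum of $|T|$ over unit vectors. Constants in $C,c,\lesssim,\asymp$ depend only on $p$, the order $m$, the smoothness $s$ and the constant $A_0$ below.

### 2.1 Product-Weighted Estimator

**Key idea.** Observations of norm about $w\sqrt d$ have probability $O(w^{-p})$. By Hölder's inequality, they contribute $O(w^{1-p})$ to the mean. Hence $m$ such groups together contribute $O((w_1\cdots w_m)^{1-p})$ to $T(\mu,\dots,\mu)$, while the noise in estimating this contribution grows like $(w_1\cdots w_m)^{1-p/2}$. Both quantities depend only on the product. An extreme observation should therefore be kept when paired with moderate ones, and suppressed when paired with another extreme one.

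**Estimator Construction.** Take a scale $M>0$, an integer $k\ge1$, and $m$ independent samples of size $N$, where $N$ is a multiple of $4k$. Let $w(x)$ be the smallest number in $\{1,2,4,\dots\}$ with $\|x\|\le Mw(x)$. Define
$$\eta=\frac kN\Big(1+\frac dN\Big)^{m-1},\qquad\tau=\eta^{-1/p},\qquad h(x_1,\dots,x_m)=\frac{T(x_1,\dots,x_m)}{1+w(x_1)\cdots w(x_m)/\tau}.$$
Split each sample into $4k$ equal blocks. Let $U_{i_1\dots i_m}$ be the average of $h$ over tuples whose $a$-th member lies in block $i_a$ of sample $a$.

For $J\subset[4k]$ with $|J|=2k$, form the monic polynomial
$$W_J(t)=\operatorname*{avg}_{\pi_1,\dots,\pi_m}\ \prod_{j=1}^k\big(t-U_{\pi_1(j)\dots\pi_m(j)}\big),$$
where each $\pi_a$ ranges over the injections $[k]\to J$. Let $\theta_J$ be the median of the real parts of its $k$ roots. The estimator is
$$\widehat\theta=\max_{I\subset[4k],\,|I|=3k}\ \ \min_{J\subset I,\,|J|=2k}\theta_J.\tag{1}$$

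**Assumption 2.1.** For a constant $A_0$ and some $\sigma>0$, which need not be known,
$$\sup_{\|v\|\le1}\mathbb E|\langle v,X\rangle|^p\le\sigma^p,\qquad\mathbb E\|X\|^p\le(A_0M)^p,\qquad M\le A_0\sigma\sqrt d.$$

**Theorem 2.2.** *Under Assumption 2.1, with probability at least $1-2e^{-k}$,*
$$|\widehat\theta-T(\mu,\dots,\mu)|\lesssim\|T\|\,\sigma^m\eta^\beta.$$
*For $m=2$, there is an absolute constant $C_0$ such that, when $N$ is a multiple of $C_0k$, the same bound holds with $C_0k$ blocks and a polynomial-time rule in place of (1).*

Running time counts evaluations of $h$, arithmetic operations and singular value decompositions.

### 2.2 Procedure with a Pilot Estimate

Write
$$r=(L/n)^\beta,\qquad R=((d+L)/n)^\beta$$
for the one-dimensional and $d$-dimensional estimation rates.

When $n\ge C(d+L)$, we average the data in groups, leaving $m+1$ folds of about $d+L$ averages each. The first fold yields a pilot $\widehat\mu$. We expand the target in powers of $\mu-\widehat\mu$ and apply Theorem 2.2 to each term, using the other folds. For smaller $n$, we apply Theorem 2.2 directly.

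**Corollary 2.3.** *Let $P\in\mathcal P$ and $n\ge CL$. If either $n\ge C(d+L)$ or $\|\mu\|\le1$, this procedure satisfies, with probability at least $1-\delta$,*
$$|\widehat\theta-T(\mu,\dots,\mu)|\lesssim\|T\|\,r\,(\|\mu\|+R)^{m-1}.$$

The corresponding bound for the plug-in estimator has $R$ in place of the factor $r$.

## 3 OPTIMAL TESTING AND FUNCTIONAL ESTIMATION

### 3.1 Testing Procedure

Consider $H_0:\mu=0$ against $H_1:\|\mu\|\ge\rho$. Set $k=\lceil L\rceil+2$, and let $N$ be the least multiple of $C_0k$ that is at least $C(\sqrt{dk}+k)$.

**1. Averaging.** Average groups of $\lceil(2/\rho)^{1/\beta}\rceil$ observations and divide by $\rho$. Form three folds, each containing $N$ such vectors.

**2. Scale Estimation.** Let $M$ be $\sqrt d$ plus the median norm in the first fold.

**3. Decision.** Apply the polynomial-time estimator of Theorem 2.2 to the other two folds, with $T(x,y)=\langle x,y\rangle$. Reject if $\widehat\theta>1/2$.

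### 3.2 Theoretical Analysis

**Theorem 3.1.** *Let $0<\rho\le1/2$. The least sample size at which some test has both error probabilities at most $\delta$ over $\mathcal P$ is*
$$n^\star\asymp(\sqrt{dL}+L)\,\rho^{-p/(p-1)}.$$
*The test of Section 3.1 attains this order.*

The test uses only inner products, so it also applies to the maximum mean discrepancy (Gretton et al., 2012) with unbounded kernels. If the feature vectors $\Phi(X)$ and $\Phi(Y)$ have laws in $\mathcal P$, then so does $(\Phi(X)-\Phi(Y))/2$, whose mean has norm $\mathrm{MMD}/2$.

**Functional Estimation.** Let $\mathcal R(F,\mathcal Q)$ be the infimum of all $\epsilon$ for which some estimator is within $\epsilon$ of $F(\mu)$ with probability at least $1-\delta$ under every law in $\mathcal Q$.

**Theorem 3.2.** *Let $n\ge CL$, $0<B\le1$ and $\mathcal P_B=\{P\in\mathcal P:\|\mu\|\le B\}$. Then*
$$\mathcal R(\|\cdot\|^2,\mathcal P_B)\asymp\min\Big\{B^2,\ B\Big(\frac Ln\Big)^{\beta}+\Big(\frac{L(d+L)}{n^2}\Big)^{\beta}\Big\}.$$

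For $s>1$, put $m=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions whose derivatives of orders $0,\dots,m$ have norm at most $1$, and whose $m$-th derivative is $(s-m)$-Hölder with constant $1$.

**Theorem 3.3.** *For $n\ge CL$,*
$$\sup_{F\in\mathcal F_s}\mathcal R(F,\mathcal P)\asymp\min\Big\{1,\ \Big(\frac Ln\Big)^\beta+\Big(\frac dn\Big)^{s\beta}\Big\}.$$

At constant confidence, the one-dimensional rate is therefore attainable over $\mathcal F_s$ exactly when $d\lesssim n^{1-1/s}$. This is the Gaussian threshold, and it does not depend on $p$.

**Comparison with Finite Variance.** When the covariance is bounded, the sample mean has error $n^{-1/2}$ in each fixed direction and $\sqrt{d/n}$ in norm, at constant confidence. These two facts control multilinear forms of independent sample means. The analogous pair of rates, $n^{-\beta}$ and $(d/n)^\beta$, cannot be attained together.

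**Proposition 3.4.** *For each $A\ge1$ there is $c=c(p,A)>0$ such that the following holds for $n,d\ge1/c$. Suppose an estimator satisfies $\mathbb P(|\langle\widehat\mu-\mu,v\rangle|\le An^{-\beta})\ge3/4$ for every $P\in\mathcal P$ and every unit vector $v\in\mathbb R^d$. Then for some $P\in\mathcal P$,*
$$\mathbb P\big(\|\widehat\mu-\mu\|\ge c\sqrt d\,n^{-\beta}\big)\ge1/2.$$

## 4 DISCUSSION

Infinite variance changes the exponent of these rates from $1/2$ to $1-1/p$, but testing and functional estimation keep their advantage over estimating the whole mean.

Several questions remain. Our procedures need to know $p$ and the moment bound, and we have not determined the cost of adapting to them. We give no efficient implementation for $m\ge3$. The optimal testing rate under additional adversarial contamination is also left open.

## References

- Acharya, Jain, Kamath, Suresh and Zhang (2022). Robust estimation for random graphs. *COLT*.
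- von Bahr and Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Baraud (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*.
- Blanchard and Fermanian (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
- Bordenave, Chafaï and García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*.
- Bubeck, Cesa-Bianchi and Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory*.
- Cherapanamjeri, Tripuraneni, Bartlett and Jordan (2022). Optimal mean estimation without a variance. *COLT*.
- Dynkin and Mandelbaum (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.*
- Gretton, Borgwardt, Rasch, Schölkopf and Smola (2012). A kernel two-sample test. *JMLR*.
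- Ingster and Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Joly and Lugosi (2016). Robust estimation of U-statistics. *Stochastic Process. Appl.* arXiv:1504.04580.
- Kim and Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*.
- Koltchinskii and Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Koltchinskii and Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Le, Levina and Vershynin (2017). Concentration and regularization of random graphs. *Random Structures Algorithms*.
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Li, Chen, Wang and Yu (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
- Lugosi and Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*
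- Maurey (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Mohanty and Rajaraman (2025). Eigenvalue bounds for random matrices via zerofreeness. Preprint.
- Nemirovski (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*.
- Pisier (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*
- Robins, Li, Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Shekhar, Kim and Ramdas (2022). A permutation-free kernel two-sample test. *NeurIPS*.
- Şimşekli, Sagun and Gürbüzbalaban (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

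# Supplementary Materials

Appendix A lists standard facts, Appendix B proves four auxiliary lemmas, and Appendix C proves the results of the main text.

## A Notation and Standard Facts

For a random scalar or vector, $\|Y\|_{2k}=(\mathbb E\|Y\|^{2k})^{1/(2k)}$. For an operator, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Multilinear forms, including the inner product, are extended multilinearly to complex vectors. This increases the norm of an $m$-linear form by a factor of at most $2^m$.

**(F1)** If $\sup_{\|v\|\le1}\mathbb E|\langle v,X\rangle|^p\le1$ and $A\succeq0$, then $\mathbb E\langle X,AX\rangle^{p/2}\le2(\operatorname{tr}A)^{p/2}$. Indeed, for an independent $g\sim N(0,A)$ we have $\langle X,AX\rangle^{p/2}\le2\mathbb E_g|\langle g,X\rangle|^p$ and $\mathbb E\|g\|^p\le(\operatorname{tr}A)^{p/2}$.

**(F2)** Independent centered variables satisfy $\mathbb E\|\sum Y_i\|^p\le2\sum\mathbb E\|Y_i\|^p$ (von Bahr and Esseen, 1965). The Hilbert space case follows from the scalar case by Gaussian averaging. Consequently, if $P\in\mathcal P$, the average of $b$ observations divided by any $\kappa\ge2b^{-\beta}$ also has its law in $\mathcal P$.

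**(F3)** A centered Gaussian vector $G$ with covariance $\Sigma$ satisfies $\|G\|_{2k}\asymp\sqrt{\operatorname{tr}\Sigma}+\sqrt{k\|\Sigma\|}$.

**(F4)** For i.i.d. vectors $Y_1,\dots,Y_N$, a bounded set $\mathcal G$ and independent random signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\sup_{v\in\mathcal G}\sum_i|\langle Y_i,v\rangle|\le N\sup_{v\in\mathcal G}\mathbb E|\langle Y_1,v\rangle|+2\,\mathbb E\sup_{v\in\mathcal G}\Big\langle\sum_i\varepsilon_iY_i,v\Big\rangle.$$

See Ledoux and Talagrand (1991) for (F3) and (F4).

## B Additional Theoretical Results

### B.1 Aggregating the Block Averages

Let $S$ be a bounded $m$-linear form on a separable Hilbert space. Take $m$ independent samples of size $N$ from a square-integrable law with mean $z$ and covariance $\Sigma$. Split them into equal blocks, and let $U^*$ be the array obtained by evaluating $S$ at the block means. An array is a *$k$-perturbation* of $U^*$ if it agrees with $U^*$ at all positions that avoid some set of at most $k$ indices.

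Let $\xi_a=\sqrt{2/N}\,(g_a+\mathrm ig_a')$, where all $g_a,g_a'$ are independent $N(0,\Sigma)$. Suppose $\theta\in\mathbb R$ and $\Delta>0$ satisfy
$$\|S(z+\xi_1,\dots,z+\xi_m)-\theta\|_{2k}\le\Delta.\tag{2}$$

**Lemma B.1.** *With $4k$ blocks and probability at least $1-e^{-k}$, rule (1) maps every $k$-perturbation of $U^*$ to within $64e\Delta$ of $\theta$.*

*Proof.* In the first two steps, fix $J$ and compute $W_J$ from $U^*$.

**Step 1: Second Moment.** For $t\in\mathbb C$, expand
$$f(y_1,\dots,y_m)=\big(t-S(z+y_1,\dots,z+y_m)\big)^k=\sum_{\mathbf j\in\{0,\dots,k\}^m}f_{\mathbf j}(y_1^{\otimes j_1},\dots,y_m^{\otimes j_m}),$$
where $f_{\mathbf j}$ is multilinear and symmetric within each of its $m$ groups of arguments.

Write each block mean as $z$ plus a centered vector, and expand $W_J(t)$. Averaging over injections symmetrizes each term. The part of degree $\mathbf j$ is therefore the average, over subsets $K_a\subset J$ with $|K_a|=j_a$, of $f_{\mathbf j}$ evaluated at the centered block means indexed by $K_1,\dots,K_m$.

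Terms with different $(K_1,\dots,K_m)$ are orthogonal. Let $v_{\mathbf j}$ be the second absolute moment of one such term, which depends only on the block covariance $4k\Sigma/N$. Then
$$\mathbb E|W_J(t)|^2=\sum_{\mathbf j}v_{\mathbf j}\prod_a\binom{2k}{j_a}^{-1}\le\sum_{\mathbf j}v_{\mathbf j}\prod_a\frac{j_a!}{k^{j_a}}=\mathbb E|f(\xi_1,\dots,\xi_m)|^2.$$
The last equality is Wick's formula, since $\mathbb E\,\xi_a\otimes\xi_a=0$ and $\mathbb E\,\xi_a\otimes\overline{\xi_a}=4\Sigma/N$. By (2), the right side is at most $(2\Delta)^{2k}$ when $|t-\theta|=\Delta$.

**Step 2: Location of the Roots.** Let $t_1,\dots,t_k$ be the roots. Jensen's formula and concavity of the logarithm give
$$\prod_j\max\{\Delta,|t_j-\theta|\}^2\le\frac1{2\pi}\int_0^{2\pi}|W_J(\theta+\Delta e^{\mathrm iu})|^2\,du.$$
Put $\lambda=64e$. If $|\theta_J-\theta|>\lambda\Delta$, at least $k/2$ roots are farther than $\lambda\Delta$ from $\theta$, so the left side is at least $\lambda^k\Delta^{2k}$. By Markov's inequality, this has probability at most $(4/\lambda)^k$. There are at most $16^k$ sets $J$. Hence, with probability at least $1-e^{-k}$, every $\theta_J$ is within $\lambda\Delta$ of $\theta$.

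**Step 3: Perturbation.** Some set $I$ of size $3k$ avoids the altered indices, so $\widehat\theta\ge\theta-\lambda\Delta$. Every $I$ of that size contains a set $J$ avoiding them, so $\widehat\theta\le\theta+\lambda\Delta$. ∎

**Lemma B.2.** *Let $m=2$ and use $n_0=C_0k$ blocks, where $C_0$ is a large multiple of $1024$. There is a polynomial-time rule, using only the array, that with probability at least $1-e^{-k}$ maps every $k$-perturbation of $U^*$ to within $C\Delta$ of $\theta$.*

*Proof.* **Step 1: Moments.** Write $S(y,y')=\langle y,Qy'\rangle$, $\theta_0=S(z,z)$ and $K=\Sigma^{1/2}Q\Sigma^{1/2}$. Take conditional expectations in (2) given neither, one or both of $g_1,g_2$. This gives $|\theta_0-\theta|\le\Delta$, and it bounds the $L^{2k}$ norms of $N^{-1/2}S(g_1,z)$, $N^{-1/2}S(z,g_2)$ and $N^{-1}S(g_1,g_2)$ by $4\Delta$. Applying (F3), twice for the last term, yields
$$\sqrt{k/N}\,\big(\|\Sigma^{1/2}Qz\|+\|\Sigma^{1/2}Q^*z\|\big)+\big(\sqrt k\,\|K\|_{\rm HS}+k\|K\|\big)/N\lesssim\Delta.\tag{3}$$

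**Step 2: A Large Regular Submatrix.** Let $D=U^*-\theta_0\mathbf 1\mathbf 1^\top$, and let $\|D\|_{\infty\to1}$ be the maximum of $x^\top Dy$ over sign vectors. Denote the centered block means by $\zeta_i,\zeta'_j$, with covariance $\Sigma_0=n_0\Sigma/N$. Then
$$D_{ij}=S(\zeta_i,z)+S(z,\zeta_j')+S(\zeta_i,\zeta_j').$$
By (3), the first two parts contribute $O(n_0^2\Delta)$ to $\mathbb E\|D\|_{\infty\to1}$.

For the third part, apply (F4) conditionally on the $\zeta'_j$, with $\mathcal G=\{Q\sum_jy_j\zeta_j':y_j=\pm1\}$. Its contribution is at most
$$n_0\,\mathbb E\sup_{\|u\|\le1}\sum_j|\langle\zeta_j',Q^*\Sigma_0^{1/2}u\rangle|+2n_0^{3/2}\frac{n_0}N\|K\|_{\rm HS}.$$
A second use of (F4) bounds the remaining expectation by $(n_0/N)(n_0\|K\|+2\sqrt{n_0}\|K\|_{\rm HS})$. By (3) and Markov's inequality, $\|D\|_{\infty\to1}\lesssim n_0^2\Delta$ on an event of probability at least $1/2$.

For large $C_0$, the bounded differences inequality shows that, with probability at least $1-e^{-k}$, the $2n_0$ blocks lie within Hamming distance $n_0/1024$ of this event. Delete the rows and columns of the differing blocks, along with the at most $2k\le n_0/1024$ perturbed ones. The remaining matrix $D'$ has $\|D'\|_{\infty\to1}\lesssim n_0^2\Delta$.

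Grothendieck's factorization theorem (see Pisier, 2012) provides probability vectors $a,a'$ such that, for all $x,y$,
$$|x^\top D'y|\le2\|D'\|_{\infty\to1}\Big(\sum_ia_ix_i^2\Big)^{1/2}\Big(\sum_ja_j'y_j^2\Big)^{1/2}.$$
Delete also the rows and columns with weight above $1024/n_0$. Call all deleted rows and columns *bad*, and the others *good*. At most $n_1=n_0/256$ are bad, and the good submatrix of $D$ has operator norm at most $\lambda_0=Cn_0\Delta$.

**Step 3: The Rule.** Start with all rows and columns of the observed array $U$ active, and give each a counter equal to zero. Repeat the following $5n_1+1$ times.

1. Let $t$ be the mean of the active entries, and let $E$ be the active part of $U-t\mathbf 1\mathbf 1^\top$.
2. Compute $\lambda=\|E\|$, and concatenate a top pair of singular vectors into a vector $x$.
3. Raise the active counters in proportion to $x_i^2$ until one equals $1$, and deactivate that index.

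Return the value $t$ from the round with the smallest $\lambda$.

In every round, the numbers $n',n''$ of good active rows and columns are at least $n_0/2$. The entries of $E$ sum to zero, so its good entries sum to at most $2\lambda\sqrt{n_0n_1}$ in absolute value. The good part of $E$ is a submatrix of $D$ plus the constant $\theta_0-t$. Therefore
$$|\theta_0-t|\sqrt{n'n''}\le\lambda_0+\lambda/4,\tag{4}$$
and the good part of $E$ has norm at most $2\lambda_0+\lambda/4$.

Suppose $\lambda>8\lambda_0$. Restricting the singular vector equations to good indices gives $\lambda\|x_{\rm good}\|\le\frac\lambda2\|x_{\rm good}\|+\lambda\|x_{\rm bad}\|$. So bad indices receive at least a fifth of the counter increase in that round.

This cannot happen in every round, because the final counters total at least $5n_1+1$ and the bad ones total at most $n_1$. Hence the smallest $\lambda$ is at most $8\lambda_0$, and (4) completes the proof. ∎

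### B.2 Change of Density and Pilot Estimation

The next lemma is a case of Maurey's (1974) theorem. Its weight depends on the unknown law and is used only in the analysis.

**Lemma B.3.** *Suppose $\mathbb E\|X\|^p<\infty$ and $\sup_{\|v\|\le1}\mathbb E|\langle v,X\rangle|^p\le1$. There is a function $V_0=V_0(X)\ge1$ with $\mathbb EV_0^p\le3$ and $\mathbb E[V_0^{p-2}\langle v,X\rangle^2]\le3$ for all unit $v$.*

*Proof.* Maximize $\mathbb E(1+\langle X,AX\rangle)^{p/2}$ over $A\succeq0$ with $\operatorname{tr}A\le1$. This set is compact and metrizable in the weak operator topology, and the objective is continuous by dominated convergence. At a maximizer, put $V_0=(1+\langle X,AX\rangle)^{1/2}$. Fact (F1) gives $\mathbb EV_0^p\le3$.

The right derivative of the objective in the direction $v\otimes v-A$ is nonpositive. Concavity and monotone convergence allow differentiation under the expectation. This gives $\mathbb E[V_0^{p-2}\langle v,X\rangle^2]\le\mathbb E[V_0^{p-2}\langle X,AX\rangle]\le3$. ∎

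The pilot follows Lugosi and Mendelson (2019) and Cherapanamjeri et al. (2022).

**Lemma B.4.** *From $N\ge\max\{d,8k\}$ observations of a law in $\mathcal P$, the mean can be estimated to within $529$ with probability at least $1-e^{-k}$.*

*Proof.* Let $Y_i=(X_i-\mu)\mathbf 1\{\|X_i-\mu\|\le16\sqrt d\}$. Each observation is truncated with probability at most $1/8$, and (F4) gives $\mathbb E\sup_{\|v\|\le1}N^{-1}\sum_i|\langle Y_i,v\rangle|\le33$.

Consider the supremum over unit $v$ of the fraction of indices with $|\langle X_i-\mu,v\rangle|>264$. Its expectation is at most $1/4$. By bounded differences, it is below $1/2$ with probability at least $1-e^{-N/8}$.

Let $\widehat\mu$ be the first point of a fixed dense sequence such that, for every unit $v$, a strict majority of indices satisfy $|\langle X_i-\widehat\mu,v\rangle|\le265$. On the event above, such a point exists. The two majorities intersect for each $v$, so $\|\widehat\mu-\mu\|\le529$. ∎

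## C Proof of Main Results

### C.1 Proof of Theorem 2.2

Both aggregation rules are scale equivariant, so we may assume $\sigma=\|T\|=1$. Write $w=w(X)$, $\gamma=1-p/2$ and $r_0=(k/N)^\beta$. Then $\mathbb Ew^p\lesssim1$, $M\lesssim\sqrt d$ and $r_0\le\min\{1,\eta^\beta\}$.

**Step 1: Reduction to a Gaussian Moment.** Let $V=\max\{w,V_0\}$, with $V_0$ from Lemma B.3. Then
$$\mathbb EV^p\lesssim1,\qquad\mathbb E[V^{p-2}\langle v,X\rangle^2]\le3\|v\|^2.\tag{5}$$
Set $\Lambda^p=e^2mN\,\mathbb EV^p/k\asymp N/k$ and $X'=X\mathbf 1\{V\le\Lambda\}$. The number of observations with $V>\Lambda$ is binomial with mean at most $k/e^2$, so it exceeds $k$ with probability at most $e^{-k}$. By Hölder's inequality, $\|\mathbb EX'-\mu\|\lesssim r_0$.

Define $Z=(X'\mathbf 1\{w=2^\ell\})_\ell$, indexed by the finitely many $\ell\ge0$ with $2^\ell\le\Lambda$. This is a bounded random vector. With $\varphi(u)=1/(1+u)$, let
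$$S(y^1,\dots,y^m)=\sum_{\ell_1,\dots,\ell_m}\varphi(2^{\ell_1+\dots+\ell_m}/\tau)\,T(y^1_{\ell_1},\dots,y^m_{\ell_m}).$$
On tuples of observations with $V\le\Lambda$, the kernel $h$ equals $S$ at the corresponding vectors $Z$. So, with probability at least $1-e^{-k}$, the observed array is a $k$-perturbation of the array $U^*$ built from $S$ and $Z$. By Lemmas B.1 and B.2, it suffices to show that
$$\|S(z+\xi_1,\dots,z+\xi_m)-T(\mu,\dots,\mu)\|_{2k}\lesssim\eta^\beta,\tag{6}$$
where $z=\mathbb EZ$ and the $\xi_a$ are formed from the covariance of $Z$.

**Step 2: Two Factorizations of the Weight.** The functions
$$y\mapsto e^{\gamma y}\varphi(e^y)=\frac{e^{\gamma y}}{1+e^y},\qquad y\mapsto e^{(1-p)y}\big(1-\varphi(e^y)\big)=\frac{e^{(2-p)y}}{1+e^y}$$
are Schwartz functions because $1<p<2$. Fourier inversion gives integrable functions $a_1,a_2$, depending only on $p$, with
$$\varphi(u)=\int a_1(t)u^{-\gamma+\mathrm it}\,dt=1-\int a_2(t)u^{p-1+\mathrm it}\,dt.$$
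For $\alpha\in\mathbb C$, write $y[\alpha]=\sum_\ell2^{\ell\alpha}y_\ell$ and $T_\alpha(y^1,\dots,y^m)=T(y^1[\alpha],\dots,y^m[\alpha])$. Then
$$S=\tau^\gamma\int a_1(t)\tau^{-\mathrm it}\,T_{-\gamma+\mathrm it}\,dt,\tag{7}$$
$$S=T_0-\tau^{1-p}\int a_2(t)\tau^{-\mathrm it}\,T_{p-1+\mathrm it}\,dt.\tag{8}$$
Note that $Z[\alpha]=w^\alpha X'$.

**Step 3: Spectrum of the Weighted Covariance.** Let $\Gamma=\mathbb E[w^{p-2}X\otimes X]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Since $\|X\|\le Mw$, we have $\operatorname{tr}\Gamma\le M^2\mathbb Ew^p\lesssim d$.

Let $\Pi_j$ project onto the first $j$ eigenvectors. By (F1),
$$j\lambda_j\le\mathbb E[w^{p-2}\|\Pi_jX\|^2]\le M^{2-p}\,\mathbb E\|\Pi_jX\|^p\lesssim d^\gamma j^{p/2}.$$
Thus $\lambda_j\lesssim(d/j)^\gamma$. Because $2\gamma<1$,
$$\|\Gamma\|_{\rm HS}^2\lesssim\sum_{j\le d}(d/j)^{2\gamma}+\operatorname{tr}\Gamma\lesssim d.$$
Put $\Pi=\Pi_k$, taken to be the identity if $\dim\mathcal H\le k$, and $\Gamma_\perp=(I-\Pi)\Gamma$. Since $\lambda_{k+1}\le\min\{\operatorname{tr}\Gamma/k,\ \|\Gamma\|_{\rm HS}/\sqrt k\}$, we obtain
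$$\operatorname{tr}\Gamma_\perp+k\|\Gamma_\perp\|\lesssim d,\qquad\|\Gamma_\perp\|_{\rm HS}+\sqrt k\,\|\Gamma_\perp\|\lesssim\sqrt d.\tag{9}$$

**Step 4: Bounds for the Individual Arguments.** Apply $\Pi$ to each component of $\xi_a$, and write $\xi_a=\Pi\xi_a+\xi_a^\perp$.

For $\operatorname{Re}\alpha\le p-1$ and real unit $v$, Hölder's inequality gives $\mathbb E|\langle v,Z[\alpha]\rangle|\le(\mathbb Ew^p)^\beta$. Hence
$$\|z[\alpha]\|\lesssim1.\tag{10}$$

By (5), $\mathbb E|\langle v,Z[\alpha]\rangle|^2$ is at most $3\Lambda^{2-p}$ when $\operatorname{Re}\alpha\le0$. It is at most $3\Lambda^p$ when $\operatorname{Re}\alpha\le p-1$, because $w^{2p-2}\le\Lambda^pV^{p-2}$ on $\{V\le\Lambda\}$. We have $k\Lambda^{2-p}/N\asymp r_0^2$ and $k\Lambda^p/N\asymp1$, and $\Pi$ has rank at most $k$. So (F3) gives, for every fixed complex unit vector $v$,
$$\|\Pi\xi_a[\alpha]\|_{2k}+\|\langle v,\xi_a^\perp[\alpha]\rangle\|_{2k}\lesssim\begin{cases}r_0,&\operatorname{Re}\alpha\le0,\\1,&\operatorname{Re}\alpha\le p-1.\end{cases}\tag{11}$$

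Now let $\operatorname{Re}\alpha=-\gamma$. The real and imaginary parts of $Z[\alpha]$ have second-moment operators at most $\Gamma$. Hence those of $\xi_a^\perp[\alpha]$ are Gaussian with covariances at most $4\Gamma_\perp/N$.

For independent centered Gaussian vectors $G_1,G_2$ with covariances $\Sigma_1,\Sigma_2$ and a bounded operator $Q$, two applications of (F3) give
$$\|\langle G_1,QG_2\rangle\|_{2k}\lesssim\|Q\|\Big(\sqrt{k\|\Sigma_1\|_{\rm HS}\|\Sigma_2\|_{\rm HS}}+k\sqrt{\|\Sigma_1\|\|\Sigma_2\|}\Big).$$
Together with (9) and (F3), this shows that, for $\operatorname{Re}\alpha=-\gamma$ and $a\ne a'$,
$$\|\xi_a^\perp[\alpha]\|_{2k}\lesssim\sqrt{\frac dN},\qquad\|\langle\xi_a^\perp[\alpha],Q\xi_{a'}^\perp[\alpha]\rangle\|_{2k}\lesssim\|Q\|\frac{\sqrt{kd}}N.\tag{12}$$

**Step 5: Combining the Bounds.** Expand $S(z+\xi_1,\dots,z+\xi_m)$ into $3^m$ terms, in which argument $a$ is $z$, $\Pi\xi_a$ or $\xi_a^\perp$. The arguments within each term are independent.

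*Terms with at least two arguments $\xi_a^\perp$.* Use (7), and condition on all arguments except two of this type. What remains is a bilinear form whose norm is at most a constant times the product of the other arguments' norms. By (10)–(12) and Minkowski's integral inequality, the term has $L^{2k}$ norm at most a constant times
$$\tau^\gamma\frac{\sqrt{kd}}N\Big(1+\sqrt{d/N}\Big)^{m-2}\lesssim\tau^\gamma\sqrt\eta=\eta^\beta.$$

*Terms with at most one argument $\xi_a^\perp$.* Use (8). If there is such an argument, condition on the others and apply the directional bound in (11). Bound all remaining arguments by their norms, using (10) and (11). The integral in (8) then contributes $O(\tau^{1-p})=O(\eta^\beta)$.

The form $T_0$ contributes $O(r_0)$ whenever at least one argument is random. If none is, it equals $T(\mathbb EX',\dots,\mathbb EX')=T(\mu,\dots,\mu)+O(r_0)$.

Summing the terms proves (6). ∎

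### C.2 Proof of Corollary 2.3

Let $k=\lceil L+\log(2m+1)\rceil\asymp L$, and first suppose $n\ge C(d+L)$. Set
$$N=8k\Big\lceil\frac{d+k}k\Big\rceil,\qquad b=\Big\lfloor\frac n{(m+1)N}\Big\rfloor,\qquad\kappa=2b^{-\beta}\asymp R.$$
Form $m+1$ folds, each containing $N$ averages $Y$ of $b$ observations. By (F2) and Lemma B.4, the first fold gives $\|\widehat\mu-\mu\|\le529\kappa$ with probability at least $1-e^{-k}$.

Condition on such a pilot. Then $(Y-\widehat\mu)/\kappa$ satisfies Assumption 2.1 with $\sigma=530$ and $M=\sqrt d$, and $\eta\asymp k/N$. Let $T^{(j)}$ be any $j$-linear form determined by the pilot, with $1\le j\le m$. With probability at least $1-2e^{-k}$, Theorem 2.2 estimates $T^{(j)}(\mu-\widehat\mu,\dots,\mu-\widehat\mu)$ with error at most a constant times
$$\|T^{(j)}\|\,\kappa^j(k/N)^\beta\asymp\|T^{(j)}\|\,rR^{j-1}.\tag{13}$$
In the expansion of $T(\mu,\dots,\mu)$ around $\widehat\mu$, the form of order $j$ has norm at most $\binom mj\|T\|\|\widehat\mu\|^{m-j}$. Summing (13) and taking a union bound proves the claim.

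Otherwise $n<C(d+L)$ and $\|\mu\|\le1$. Apply Theorem 2.2 to the original data with $N\asymp n$, $\sigma=2$ and $M=\sqrt d$. Here $1+d/N\lesssim(d+L)/n$, so $\eta^\beta\lesssim rR^{m-1}$. ∎

### C.3 Proof of Theorem 3.1

**Step 1: Upper Bound.** By (F2), the rescaled averages have a law in $\mathcal P$ with mean $\nu=\mu/\rho$. Each lies within $16\sqrt d$ of $\nu$ with probability at least $7/8$. By Hoeffding's inequality, $M\asymp\sqrt d+\|\nu\|$ with probability at least $1-e^{-k}$.

On this event, Assumption 2.1 holds with $\sigma=1+\|\nu\|$ and an absolute $A_0$. Moreover, $\eta=k/N+kd/N^2$ is as small as we wish when the constant defining $N$ is large. Thus, with probability at least $1-3e^{-k}\ge1-\delta$,
$$\big|\widehat\theta-\|\nu\|^2\big|\le(1+\|\nu\|)^2/10.$$
This gives $\widehat\theta\le0.1$ when $\nu=0$, and $\widehat\theta\ge0.6$ when $\|\nu\|\ge1$. The test uses $3N\lceil(2/\rho)^{1/\beta}\rceil$ observations, which is of the stated order.

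**Step 2: Lower Bound.** We use a thinned and rescaled version of Paninski's (2008) construction. Let $q\in(0,1]$ and $\omega\in\{\pm1\}^d\cup\{0\}$. Under $P_\omega$, set $X=0$ with probability $1-q$. Otherwise set
$$X=\tfrac12q^{-1/p}\sqrt d\,\varepsilon e_j,$$
where $j$ is uniform on $[d]$ and $\varepsilon\in\{\pm1\}$ has conditional mean $\omega_j$.

For unit $v$, Jensen's inequality gives $\mathbb E|\langle v,X\rangle|^p\le2^{-p}$, so $P_\omega\in\mathcal P$. Its mean is $\mu_\omega=q^\beta\omega/(2\sqrt d)$, which has norm $q^\beta/2$ for $\omega\ne0$.

Let $\overline P$ be the average of $P_\omega^n$ over sign vectors. For independent uniform sign vectors $\omega,\omega'$,
$$1+\chi^2(\overline P\,\|\,P_0^n)=\mathbb E\Big(1+\frac{q\langle\omega,\omega'\rangle}d\Big)^n\le\cosh(nq/d)^d\le\exp\Big(\min\Big\{nq,\frac{n^2q^2}{2d}\Big\}\Big).$$
This is at most $e^{L/2}$ whenever
$$nq\le\max\{L/2,\sqrt{dL}\}.\tag{14}$$
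The two error probabilities of any test sum to at least $1/(2(1+\chi^2))$ (Tsybakov, 2009, Section 2.4). Under (14), their sum is therefore at least $\sqrt\delta/2>2\delta$. Taking $q=(2\rho)^{1/\beta}$ proves the lower bound. ∎

### C.4 Proof of Theorem 3.2

The upper bound follows from Corollary 2.3 with $T(x,y)=\langle x,y\rangle$, or from the zero estimator when $B^2$ is smaller.

For the lower bound, use the laws $P_\omega$ with the largest $q\le B^{1/\beta}$ satisfying (14). An estimator with error below $\|\mu_\omega\|^2/2$ would distinguish them from $P_0$. Hence $\mathcal R\gtrsim\min\{B^2,rR\}$.

Next set $q=\min\{B^{1/\beta},L/(4n)\}$. Compare the point mass at $Be_1/2$ with the law that adds $q^{-1/p}e_1/2$ to this point with probability $q$. Both belong to $\mathcal P_B$, and their means differ by $q^\beta e_1/2$.

Under the second law, all observations equal $Be_1/2$ with probability at least $e^{-2nq}\ge\sqrt\delta>2\delta$. So no test distinguishes the two laws with both errors at most $\delta$. Their squared mean norms differ by at least $Bq^\beta/2$, which gives $\mathcal R\gtrsim\min\{B^2,Br\}$. Combining the two lower bounds completes the proof. ∎

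### C.5 Proof of Theorem 3.3

**Step 1: Upper Bound.** If $n<C(d+L)$, the claimed rate is of constant order and the zero estimator attains it. Otherwise, apply (13) to $T^{(j)}=D^jF(\widehat\mu)/j!$ for $1\le j\le m$, and add the estimates to $F(\widehat\mu)$. The Taylor remainder is $O(R^s)$. Since $R\le1$, the total error is $O(r+R^s)=O(r+(d/n)^{s\beta})$.

**Step 2: Lower Bound.** The two laws at the end of Section C.4, with $B=1$ and $F(x)=c\sin x_1$, give the term $r$. This suffices when $d<8$.

For $d\ge8$, let $\ell=\lfloor d/8\rfloor$. The Varshamov–Gilbert bound provides sign vectors $\omega(u)$, indexed by $u\in\{0,1\}^\ell$, at pairwise Hamming distance at least $d/8$. Set $q=\min\{1,\ell/(2n)\}$ and $a=q^\beta/3$. The means $\mu_{\omega(u)}$ are then at least $a$ apart.

Let $\chi$ be a fixed smooth function of $\|x\|^2$ that equals $1$ at zero and vanishes for $\|x\|\ge1/3$. For $j\le\ell$, define
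$$F_j(x)=ca^s\sum_uu_j\,\chi\big((x-\mu_{\omega(u)})/a\big).$$
The summands have disjoint supports, so $\|D^iF_j\|\lesssim ca^{s-i}$ for $i\le m+1$. Interpolating between orders $m$ and $m+1$ shows that $F_j\in\mathcal F_s$ for small $c$. Also, $F_j(\mu_{\omega(u)})=ca^su_j$.

Draw $u$ uniformly. Its bits are independent and $\mathrm{KL}(P_\omega\|P_0)=q\log2$, so
$$\sum_jI(u_j;X_1,\dots,X_n)\le I(u;X_1,\dots,X_n)\le nq\log2\le\frac\ell2\log2.$$
Some bit therefore has mutual information at most $(\log2)/2$ with the data. By Fano's inequality, every estimator of that bit errs with probability greater than $0.1>\delta$. For this $j$,
$$\mathcal R(F_j,\mathcal P)\ge ca^s/2\gtrsim\min\{1,(d/n)^{s\beta}\}.\qquad∎$$

### C.6 Proof of Proposition 3.4

Put $\kappa=(4A)^{1/\beta}$ and $q=\kappa/n$, which is at most $1$ for large $n$. Draw a uniform sign vector $\omega$ and sample from $P_\omega$, so that $\|\mu_\omega\|=2An^{-\beta}$. The hypothesis with $v=\omega/\sqrt d$ gives
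$$\langle\widehat\mu,\omega\rangle\ge A\sqrt d\,n^{-\beta}$$
with probability at least $3/4$.

Let $n_+$ be the number of nonzero observations. The data reveal at most $n_+$ coordinates of $\omega$, and the others remain independent uniform signs. Hence
$$\mathbb E\big[\langle\widehat\mu,\omega\rangle^2\mid\text{data},\widehat\mu\big]\le(n_++1)\|\widehat\mu\|^2.$$
Since $\mathbb En_+=\kappa$, Markov's inequality gives $|\langle\widehat\mu,\omega\rangle|\le2\sqrt{\kappa+1}\,\|\widehat\mu\|$ with probability at least $3/4$.

For some $\omega$, both events hold together with probability at least $1/2$. On their intersection,
$$\|\widehat\mu-\mu_\omega\|\ge An^{-\beta}\Big(\frac{\sqrt d}{2\sqrt{\kappa+1}}-2\Big),$$
which proves the claim for large $d$. ∎
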